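# Minimax Rates for Ranking with Smooth Scores under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess ranking error on $[0,1]^d$, $d\ge2$, when the best rule comes from a $C^r$ score, $r>1$, and the comparisons satisfy Tsybakov's noise condition with exponent $\alpha\in[0,1]$. The score has a positive derivative, bounded away from zero, in one coordinate and is constant on the two corresponding faces. The marginal density is bounded above and below. Put $p=d/r$ and $\theta(q)=\max\{2-2\alpha+\alpha q,\,q\}$. With $n$ objects and on average $N\ge n$ randomly chosen comparisons, the rate is
$$n^{-1/\theta(p)}+N^{-1/\theta(p+1)}.$$
Observing the numerical labels gives the same rate as $N\asymp n^2$. The bounds match up to constants, except on three critical curves, where they match up to logarithms. With all labels, the exponent of $n$ exceeds $1$ exactly when $\alpha(2-p)>1$, and it can be arbitrarily close to $2$. The rate is attained by a nonconvex constrained empirical risk minimizer that does not use $\alpha$.

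## 1. Introduction

A sample of $n$ labeled objects provides about $n^2/2$ comparisons, which are strongly dependent. A basic question in the theory of ranking is how much these comparisons are worth.

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed in $\mathcal X\times\mathbb R$, with marginal $\rho_X$. Put
$$m(x,x')=\mathbb E\big[\operatorname{sgn}(Y-Y')\mid X=x,\ X'=x'\big].$$
For $f:\mathcal X^2\to\mathbb R$, $z=(x,y)$ and $z'=(x',y')$, define
$$\varphi_f(z,z')=\tfrac12\big(|\operatorname{sgn}(y-y')|-\operatorname{sgn}(y-y')\operatorname{sgn}f(x,x')\big).$$
The ranking error is $L(f)=\mathbb E\varphi_f$. If $f\neq0$ almost everywhere, it is the probability of ordering a pair incorrectly. Its minimum $L^*$ is attained at $m$, and
$$L(f)-L^*=\tfrac12\,\mathbb E\big(|m|-m\operatorname{sgn}f\big).\tag{1}$$

Chen and Wu [1] studied $\ell^1$-regularized ranking with convex losses. For the hinge loss, their variance assumption follows from the noise condition
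$$\mathbb P(|m(X,X')|\le\xi)\le C\xi^{\alpha/(1-\alpha)}.$$
They also assume a lower bound on the mass of balls and a bound on covering numbers, and they obtain a rate with exponent smaller than $1/(2-\alpha)$. Lei and Shi [4] later sharpened the rates for kernel ranking under the same noise condition. In [1–4], the degenerate part of Hoeffding's decomposition is treated as a remainder of order at least $1/n$. The resulting rates resemble those of classification [5, 6] and are never faster than $1/n$.

We ask for the best possible rate under this noise condition when the optimal rule comes from a smooth score. No smoothness is imposed on $m$ or on the conditional law of $Y$. Under Assumptions 1–3 below, the exponent of $n$ in the minimax rate is as follows, where $p=d/r$.

| Region | Exponent |
|---|---|
| $p\ge2$ | $1/p$ |
| $p\le2$ and $\alpha(3-p)\le2$ | $1/(2-2\alpha+\alpha p)$ |
| $\alpha(3-p)\ge2$ | $2/(2-\alpha+\alpha p)$ |

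The last line is the Mammen–Tsybakov rate for $n^2$ independent observations. In that region the dependent comparisons are as valuable as independent ones, and the usual $1/n$ remainder is far larger than the true error.

The reason is geometric. Two rules at uniform distance $u$ disagree only on a band of pairs, in which each object has about $nu$ partners. At resolution $u$, the effective sample size is therefore about $\min\{n/u,n^2\}$. To show that this is optimal, we construct real-valued labels that make all close comparisons uniformly weak. The labels also conceal their information from anyone who does not see two close objects together.

We mention the closest earlier results.

- Clémençon, Lugosi and Vayatis [2] showed that the small variance of the Hoeffding projection can improve ranking rates.
- Clémençon and Robbiano [7] treated binary labels with a smooth posterior probability. They obtained fast rates, but none faster than $1/n$, and a lower bound in a special case.
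- In classification, rates faster than $1/n$ are known when the regression function itself is smooth [8].
- Our estimator is a nonparametric form of Han's maximum rank correlation estimator [9]. Its analyses in fixed dimension [10], in growing dimension [11], and for a related sieve estimator [12] rest on a quadratic expansion of the criterion. This corresponds to $\alpha=1/2$.
- Clémençon, Colin and Bellet [13] showed that $O(n)$ sampled pairs preserve the rate $n^{-1/2}$ for VC-type classes, and gave sufficient budgets for fast rates over finite classes.

We know of no earlier minimax theorem for the present model, either with all labels or with a budget of comparisons.

Several ingredients are borrowed. Martingale decompositions of $U$-statistics appear in [14], and controlling tails by truncating large degrees is familiar from [15]. Our labels are a kind of intransitive dice; see [16] for the realization of tournaments by independent random variables. The final testing argument is Assouad's [19].

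Section 2 states the results. Section 3 bounds the sample error, and Section 4 estimates local covering numbers. Section 5 proves the lower bounds, and Section 6 completes the proofs.

## 2. Assumptions and Main Results

Fix $d\ge2$, $r>1$, $\alpha\in[0,1]$ and $M\ge288$. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the assumptions. Write $r=r_0+r_1$ with $r_0$ an integer and $0<r_1\le1$. The norm $\|s\|_{C^r}$ is the maximum of the uniform norms of the derivatives of order at most $r_0$ and the $r_1$-Hölder constants of those of order $r_0$.

**Assumption 1.** If $\alpha<1$, then
$$\mathbb P\big(|m(X,X')|\le\xi\big)\le(M\xi)^{\alpha/(1-\alpha)},\qquad\forall\xi>0.$$
If $\alpha=1$, then $|m(X,X')|\ge1/M$ almost surely.

**Assumption 2.** We have $\mathcal X=[0,1]^d$, and $m(x,x')(s_0(x)-s_0(x'))\ge0$ almost everywhere for some $s_0$ in the class $\mathcal S$ of functions $s$ satisfying:

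(i) $\|s\|_{C^r}\le M$ and $\partial s/\partial x_1\ge1/M$;

(ii) $s=0$ on the face $x_1=0$, and $s=1$ on the face $x_1=1$.

**Assumption 3.** The marginal $\rho_X$ has a density which is (i) at most $M$ and (ii) at least $1/M$.

Assumption 2 makes each level set a graph over the remaining coordinates, as for the boundary fragments of [5]. Assumption 3(ii) implies the lower mass condition of [1] with exponent $d$.

For example, let $Y=s_0(X)+\xi$, where the noise $\xi$ is independent of $X$. Suppose that an independent copy $\xi'$ satisfies $\mathbb P(|\xi-\xi'|<t)\ge ct^a$ for $0<t\le1$. Then Assumption 1 holds with $\alpha=1/(1+a)$ and a suitable constant. Gaussian noise gives $\alpha=1/2$, and noise with an atom gives $\alpha=1$.

One of our upper bounds also covers general antisymmetric rules, which need not be transitive.

**Assumption 4.** The set $\mathcal X\subset\mathbb R^d$ is compact. The class $\mathcal F$ consists of antisymmetric functions on $\mathcal X^2$ that are bounded by $M$ and Hölder continuous of a fixed order with constant $M$. Moreover:

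(i) $\rho_X\{x:|f(x,x')|\le u\}\le Mu$ for all $f\in\mathcal F$, $x'\in\mathcal X$ and $u>0$;

(ii) for some $p>0$, $\log\mathcal N(u,\mathcal F,\|\cdot\|_\infty)\le Mu^{-p}$ for $0<u\le1$;

(iii) $mf_0\ge0$ almost everywhere for some $f_0\in\mathcal F$.

Here $\mathcal N$ denotes the covering number. Write $f_s(x,x')=s(x)-s(x')$. A ball of $C^r([0,1]^d)$ has uniform entropy at most $Cu^{-d/r}$ [18]. Hence Assumptions 2(i) and 3(i) imply Assumption 4 for the class of the functions $f_s$, with $p=d/r$ and a larger constant.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent observations, and let $n\le N\le\binom n2$. Independently of the sample, form a graph $\mathcal G$ by retaining each pair independently with probability $N/\binom n2$.

- In the *comparison model*, one observes all $X_i$, the graph, and $\operatorname{sgn}(Y_i-Y_j)$ on its edges.
- In the *label model*, one observes all $Z_i$. In this case we take $N=\binom n2$.

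For a symmetric function $g$, put
$$U_{\mathcal G}(g)=\frac1N\sum_{\{i,j\}\in\mathcal G}g(Z_i,Z_j).$$
Define also
$$\ell(u)=1+\frac{\log n}{\log(e+1/(nu))},\qquad D(u)=nu+\ell(u).\tag{2}$$
The functions $\ell$ and $D$ are nondecreasing, and $D(u)/u$ is nonincreasing.

**Definition 5.** A rule $f$ is *$K$-admissible* if
$$\#\{i:|f(X_i,x')|\le u\}\le KD(u),\qquad\forall x'\in\mathcal X,\ u>0.$$
Take $K$ from Lemma 10 and fix a sequence that is uniformly dense in $\mathcal F$. The estimator $f_{\mathbf z}$ is the first minimizer of $U_{\mathcal G}(\varphi_f)$ among the $K$-admissible terms of this sequence. It is arbitrary if there are none.

For a score, admissibility says that the values $s(X_i)$ do not pile up in short intervals. The estimator uses neither $\alpha$ nor $\rho_X$.

Set
$$\theta(q)=\max\{2-2\alpha+\alpha q,\ q\},$$
$$R(n,N)=\max\big\{n^{-1/\theta(p)},\,N^{-1/\theta(p+1)}\big\},$$
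$$\overline R(n,N)=\max\big\{n^{-1/\theta(\max\{p,1\})},\,N^{-1/\theta(p+1)}\big\}.$$
For a class $\mathcal P$ of distributions, let $V(\mathcal P;n,N)$ denote
$$\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\big(L(\hat f)-L^*\big)$$
in the comparison model, and let $V(\mathcal P;n)$ denote the same quantity in the label model. The infimum runs over all estimators.

**Theorem 6.** *Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3, and let $p=d/r$. If $p\notin\{1,2\}$ and $\alpha(3-p)\ne2$, then*
$$V(\mathcal P;n,N)\asymp R(n,N),\qquad V(\mathcal P;n)\asymp R(n,n^2).$$
*For $\mathcal F=\{f_s:s\in\mathcal S\}$ and every $t\ge1$, with confidence at least $1-Ce^{-t}-n^{-2}$,*
$$L(f_{\mathbf z})-L^*\le Ct^CR(n,N).\tag{3}$$
*In the excluded cases, the lower bounds hold unchanged and the upper bounds hold with an additional factor $(\log n)^C$.*

**Theorem 7.** *Under Assumptions 1 and 4, inequality (3) holds with $\overline R$ in place of $R$ and with the same confidence, provided that $p\notin\{1,2\}$. For $p\in\{1,2\}$, it holds with an additional factor $(\log n)^C$.*

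**Theorem 8.** *Let $\overline{\mathcal P}$ be the class obtained from $\mathcal P$ by dropping conditions 2(ii) and 3(ii), and let $p=d/r$. Then*
$$V(\overline{\mathcal P};n,N)\asymp\overline R(n,N),\qquad V(\overline{\mathcal P};n)\asymp\overline R(n,n^2),$$
*with an additional factor $(\log n)^C$ in the upper bounds if $p\in\{1,2\}$. The lower bounds remain valid if only 3(ii) is dropped.*

We record three consequences, leaving aside the critical cases.

First, $V(\mathcal P;n)$ is $o(1/n)$ exactly when $\alpha(2-p)>1$. For $\alpha=1$ and $r>d$, it has order $n^{-2r/(r+d)}$. By Theorem 8, rates faster than $1/n$ are impossible in the minimax sense once the lower bound on the density is removed.

Second, random comparisons retain the rate of the label model if and only if
$$N\gtrsim\min\{n^2,\ n^{\theta(p+1)/\theta(p)}\}.$$
This budget is superlinear whenever $\alpha>0$. When $\alpha(3-p)>2$, it is a fixed proportion of all pairs.

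Third, Theorem 7 applies to subsets of the $\ell^1$ kernel balls of [1] that satisfy 4(i) and 4(iii), under the Hölder and covering assumptions made there. The entropy exponent is then less than $1$. With all pairs, the rate is $n^{-1/(2-\alpha)}$ regardless of that exponent.

These results concern statistical accuracy. We do not claim an efficient algorithm for $f_{\mathbf z}$, or that a convex loss attains the rates. For $r>d$, our proof of Theorem 6 uses the boundary condition 2(ii).

## 3. Sample Error

We use Freedman's inequality [17]. If $D_j$ are martingale differences with $|D_j|\le b$, and $W$ is the sum of their conditional variances, then
$$\mathbb P\Big(\Big|\sum_jD_j\Big|\ge y,\ W\le v\Big)\le2\exp\Big(-\frac{y^2}{2(v+by)}\Big).$$
For independent variables this is Bernstein's inequality. As usual, $Pg(z)=\mathbb Eg(z,Z')$, and $U_n(g)$ is the average of $g$ over all pairs of the sample.

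**Lemma 9.** *Let $B\subset\mathcal X^2$ be symmetric and $\Delta\ge1$, and suppose that*
$$\rho_X\{x:(x,x')\in B\}\le\Delta/n,\qquad\forall x'.$$
*Let $g$ be symmetric with $|g(z,z')|\le\mathbf 1_B(x,x')$. Put $\mu=\mathbb E|g|$ and $\kappa=\Delta/n^2+1/N$. Let $E_B$ be the event that $\#\{i:(X_i,x')\in B\}\le\Delta$ for $\rho_X$-almost every $x'$. Then, for $t\ge1$,*
$$\mathbb P\Big(E_B\cap\big\{|U_{\mathcal G}(g)-\mathbb Eg|>C\big(\sqrt{\mu\kappa t}+\kappa t\big)\big\}\Big)\le Ce^{-t}.$$

*Proof.* Put $\xi_j=\sum_{i<j}g(Z_i,Z_j)$, and let $\mathbb E_{j-1}$ denote conditional expectation given $Z_1,\dots,Z_{j-1}$. Then
$$\sum_{i<j}\big(g(Z_i,Z_j)-\mathbb Eg\big)=\sum_j(\xi_j-\mathbb E_{j-1}\xi_j)+\sum_i(n-i)\big(Pg(Z_i)-\mathbb Eg\big).\tag{4}$$
Since $nP|g|\le\Delta$, the terms of the second sum are bounded by $2\Delta$, and their variances add up to at most $\Delta n^2\mu$. By Bernstein's inequality, outside an event of probability $Ce^{-t}$, this sum has absolute value at most
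$$C\big(\sqrt{\Delta n^2\mu t}+\Delta t\big),\tag{5}$$
and also
$$n\sum_iP|g|(Z_i)\le2n^2\mu+C\Delta t.\tag{6}$$

Let $A_j$ be the event that $\#\{i<j:(X_i,x')\in B\}\le\Delta$ for almost every $x'$. It depends only on the first $j-1$ observations, and it contains $E_B$. On $A_j$ we have $\sum_{i<j}|g(Z_i,Z_j)|\le\Delta$ almost surely. Hence the martingale differences $D_j=\mathbf 1_{A_j}(\xi_j-\mathbb E_{j-1}\xi_j)$ satisfy
$$|D_j|\le2\Delta,\qquad\mathbb E_{j-1}D_j^2\le\Delta\sum_{i<j}P|g|(Z_i).$$
By (6) and Freedman's inequality, $|\sum_jD_j|$ is also bounded by (5), outside an event of probability $Ce^{-t}$. On $E_B$, this sum equals the first sum in (4).

We have thus proved, on $E_B$ and outside an event of probability $Ce^{-t}$,
$$|U_n(g)-\mathbb Eg|\le C\big(\sqrt{\mu\Delta t/n^2}+\Delta t/n^2\big).$$
The same argument applied to $|g|$ gives $U_n(|g|)\le2\mu+C\Delta t/n^2$. Finally, conditionally on the sample, Bernstein's inequality for the edge indicators gives
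$$|U_{\mathcal G}(g)-U_n(g)|\le C\big(\sqrt{U_n(|g|)\,t/N}+t/N\big)$$
with confidence at least $1-2e^{-t}$. These three bounds prove the lemma. □

**Lemma 10.** *Under Assumption 4, there is a constant $K$ such that, with confidence at least $1-n^{-2}$, every $f$ with $\|f-f_0\|_\infty\le n^{-2}$ is $K$-admissible.*

*Proof.* Let $u\in[n^{-2},1]$ be a power of $2$. By Hölder continuity, there are at most $n^C$ points $x''$ such that every section $f_0(\cdot,x')$ lies within uniform distance $u$ of some $f_0(\cdot,x'')$. Then
$$\#\{i:|f(X_i,x')|\le u\}\le\#\{i:|f_0(X_i,x'')|\le3u\}.$$
The right side is binomial with mean at most $3Mnu$.

Let $y=K_0D(u)$ with $K_0\ge3e^2M$. Since $D(u)\ge nu+1$, the probability that the right side exceeds $y$ is at most
$$(3eMnu/y)^y\le\big(e+1/(nu)\big)^{-y}\le n^{-K_0}.$$
For large $K_0$, a union bound covers all these $u$ and $x''$.

Intermediate values of $u$ are covered by $D(2u)\le2D(u)$. Values below $n^{-2}$ are covered by $D(2n^{-2})\le C$ and $D\ge1$. For $u\ge1$ there is nothing to prove. □

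For $f\in\mathcal F$, define
$$\operatorname{dis}(f)=\mathbb P(\operatorname{sgn}f\ne\operatorname{sgn}f_0),\qquad\nu(f)=(U_{\mathcal G}-\mathbb E)(\varphi_f-\varphi_{f_0}).$$
Put
$$\mathcal F(\delta)=\{f\in\mathcal F:\operatorname{dis}(f)\le\delta\},\qquad\kappa(u)=\frac un+\frac{\ell(u)}{n^2}+\frac1N.$$
The ratio $\kappa(u)/u$ is nonincreasing.

**Proposition 11.** *Suppose that Assumption 4 holds, and fix $K\ge1$. Let $U\ge\sup_{f\in\mathcal F(\delta)}\|f-f_0\|_\infty$ and $u_j=2^{-j}U$. Suppose that $\mathcal F(\delta)$ contains a $u_j$-net of size at most $e^{H_j}$, where $H_j$ is nondecreasing and $H_j\ge j+1$. Then, for $J\ge0$ and $t\ge1$, with confidence at least $1-Ce^{-t}$, every $K$-admissible $f\in\mathcal F(\delta)$ satisfies*
$$|\nu(f)|\le Ct\Big[u_J+\sum_{j=0}^J\Big(\sqrt{\min\{u_j,\delta\}H_j\kappa(u_j)}+H_j\kappa(u_j)\Big)\Big].\tag{7}$$

*Proof.* Let $\pi_jf$ be a point of the $j$th net within distance $u_j$ of $f$, with $\pi_0f=f_0$. The function
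$$g_j=\varphi_{\pi_jf}-\varphi_{\pi_{j-1}f}$$
is bounded by $1$ and vanishes outside $B_j=\{|\pi_jf|\le3u_j\}$. Moreover,
$$\mathbb E|g_j|\le\min\{3Mu_j,\,2\delta\}.$$
We have $B_j\subset\{|f|\le4u_j\}$. Consequently, for admissible $f$, both the hypothesis of Lemma 9 and the event $E_{B_j}$ hold with $\Delta=CD(u_j)$.

There are at most $e^{2H_j}$ possible links at level $j$. Apply Lemma 9 to each, with $(t+2)H_j$ in place of $t$. The total failure probability is at most $C\sum_je^{-tH_j}\le Ce^{-t}$. Adding the bounds for the links controls $\nu(\pi_Jf)$.

It remains to compare $f$ with $\pi_Jf$. We have $|\varphi_f-\varphi_{\pi_Jf}|\le\mathbf 1_{B_J}$. Apply Lemma 9 to these indicators, of which there are at most $e^{H_J}$. This gives
$$|\nu(f)-\nu(\pi_Jf)|\le U_{\mathcal G}(\mathbf 1_{B_J})+\mathbb E\mathbf 1_{B_J}\le C\big(u_J+tH_J\kappa(u_J)\big).\qquad\square$$

## 4. Local Covering Numbers

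In this section Assumptions 2 and 3 hold, and $f_0=f_{s_0}$. Two scores with nearly the same order need not be close, since an increasing transformation leaves the order unchanged. The next lemma removes this freedom while preserving smoothness.

**Lemma 12.** *For every $s\in\mathcal S$ there is an increasing bijection $\Phi$ of $[0,1]$, with $M^{-2}\le\Phi'\le M^2$, such that $\tilde s=\Phi\circ s$ satisfies*
$$\|\tilde s\|_{C^r}\le C,\qquad\int_{[0,1]^d}|\tilde s-s_0|\,dx\le C\operatorname{dis}(f_s).$$

*Proof.* Write $x=(x_1,v)$. For each $v$, both $s(\cdot,v)$ and $s_0(\cdot,v)$ are increasing bijections of $[0,1]$ with derivatives in $[1/M,M]$. Define $\Phi_v$ by
$$\Phi_v(s(x_1,v))=s_0(x_1,v).$$
Then $M^{-2}\le\Phi_v'\le M^2$. Since $r>1$, the rules for differentiating inverses and compositions give $\|\Phi_v\circ s\|_{C^r}\le C$.

Use the coordinates $y=s(x_1,v)$ and $y'=s(x_1',v')$. The two scores order the pair differently whenever $y'$ lies strictly between $y$ and $\Phi_{v'}^{-1}(\Phi_v(y))$. This interval has length at least $M^{-2}|\Phi_v(y)-\Phi_{v'}(y)|$. The bounds on the density and on the Jacobians therefore give
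$$\operatorname{dis}(f_s)\ge M^{-6}\iiint|\Phi_v(y)-\Phi_{v'}(y)|\,dy\,dv\,dv'.$$
Choose $v'$ for which the inner double integral is at most its average, and put $\Phi=\Phi_{v'}$. Then
$$\int|\tilde s-s_0|\,dx\le M\iint|\Phi_{v'}(y)-\Phi_v(y)|\,dy\,dv\le M^7\operatorname{dis}(f_s).\qquad\square$$

Let $\widetilde{\mathcal F}=\{f_{\tilde s}:s\in\mathcal S\}$. This class is used only in the analysis. It contains $f_0$ and satisfies Assumption 4 with a larger constant. The rules $f_s$ and $f_{\tilde s}$ have the same signs. If $f_s$ is $K$-admissible, then $f_{\tilde s}$ is $M^2K$-admissible.

**Proposition 13.** *Let $p=d/r<1$ and $0<\delta\le2$. Every element of $\widetilde{\mathcal F}(\delta)$ is within uniform distance $U=C\delta^{1/(1+p)}$ of $f_0$. For $0<u\le U$, this class contains a $u$-net whose cardinality has logarithm at most*
$$H_\delta(u)=Cu^{-p}\min\{1,(\delta/u)^{1-p/2}\}.\tag{8}$$
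*The constant in (8) can be chosen so that $H_\delta(2^{-j}U)\ge j+1$ for all $j\ge0$.*

*Proof.* By Lemma 12, it suffices to treat functions $w$ with $\|w\|_{C^r}\le C$ and $\|w\|_1\le C\delta$. The centers of a cover can be moved into the class at the cost of doubling the radius.

Divide $[0,1]^d$ into cubes $Q$ of side $h$, and put $A_Q=h^{-d}\int_Q|w|$. On $Q$, the function $w$ differs from its Taylor polynomial by at most $Ch^r$. Let $c_Q$ be the coefficient vector of this polynomial in coordinates rescaled to the unit cube. Equivalence of norms on polynomials gives
$$\sup_Q|w|+\|c_Q\|_{\ell^1}\le C(h^r+A_Q).\tag{9}$$
Taking $h\asymp\delta^{1/(r+d)}$ proves the first assertion.

For $u\le\delta$, the bound (8) follows from the global entropy bound. Suppose that $u>\delta$, and take $h$ to be a sufficiently small constant multiple of $u^{1/r}$, with $1/h$ an integer.

- On cubes with $A_Q\le h^r$, approximate $w$ by zero.
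- On the other cubes, round the entries of $c_Q$ toward zero to integer multiples of $h^r$.

By (9), the error is at most $Ch^r\le u$. The approximation is specified by an integer vector of dimension $D_0\asymp u^{-p}$ whose $\ell^1$ norm is at most
$$k=C\delta h^{-d-r}\asymp\delta u^{-1-p}.$$
There are at most $\binom{2D_0+\lfloor k\rfloor}{\lfloor k\rfloor}$ such vectors. The logarithm of this number is at most
$$k\log\big(e(1+2D_0/k)\big)\le C\delta u^{-1-p}\log(eu/\delta)\le Cu^{-p}(\delta/u)^{1-p/2}.$$

Finally, $H_\delta(u/2)\ge2^pH_\delta(u)$. Also $H_\delta(U)$ is bounded below, because
$$\delta^{1-p/2}U^{-1-p/2}\asymp\delta^{-p^2/(2+2p)}.$$
Enlarging the constant in (8) proves the last assertion. □

## 5. Lower Bounds

Fix a smooth function $0\le\psi\le1$ that equals $1$ on $[1/3,2/3]^d$ and vanishes outside $[1/4,3/4]^d$. Divide the unit cube into cubes $Q=x_Q+[0,h]^d$, where $1/h$ is an integer. For $x\in Q$, set
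$$b(x)=\varepsilon\,\psi\big((x-x_Q)/h\big),\qquad\varepsilon=c_*h^r,\qquad a_\pm(x)=x_1\pm b(x).$$
For a vector of signs $\omega=(\omega_Q)$, write $\omega(x)=\omega_Q$ on $Q$, and put
$$s_\omega(x)=x_1+\omega(x)b(x).$$
Choose $c_*\le1/4$ so small that $\|\omega b\|_{C^r}\le1/4$ for all $h$ and $\omega$. Then $s_\omega\in\mathcal S$. The two possible scores of $x$ are the endpoints of
$$I(x)=[a_-(x),a_+(x)].$$

We next construct the labels. For $j=1,\dots,8$, divide the line into the windows
$$W_{j,k}=\big[3\varepsilon(j+8k),\ 3\varepsilon(j+8k+8)\big),\qquad k\in\mathbb Z.$$
Let $\chi_j(x)=1$ if $I(x)$ lies in a single window of the $j$th partition, and $\chi_j(x)=0$ otherwise. Since $I(x)$ has length at most $2\varepsilon$, we have $\chi_j(x)=0$ for at most one $j$.

Put $\Lambda=8n$. Given shifts $T=(T_{j,k})$ in $[0,\Lambda]$, define strictly increasing maps on $[0,1]$ by
$$\Gamma_j(a)=a+2\Lambda k+T_{j,k},\qquad a\in W_{j,k}.$$

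Let $0<\gamma\le1/2$ and
$$\lambda=\big(10+\sqrt{4-8\gamma}\big)^{-1}\ge1/12.$$
Independently of $X$, choose a block $B\in\{1,\dots,11\}$. Each of the first ten blocks has probability $\lambda$, and the last has probability $\lambda\sqrt{4-8\gamma}$. Given $X=x$ and $B$, define $\widetilde Y$ as follows.

| Block | $\widetilde Y$ | Random sign $\zeta\in\{-1,1\}$ |
|---|---|---|
| $j\le8$ | $\Gamma_j(a_\zeta(x))$ | $\mathbb E\zeta=\gamma\chi_j(x)\omega(x)$ |
| $9$ | $-a_-(x)$ | not used |
| $10$ | $-a_+(x)$ | not used |
| $11$ | $-a_\zeta(x)$ | $\mathbb E\zeta=0$ |

Finally, put $Y=\widetilde Y+\Lambda'B$, where $\Lambda'$ is so large that the blocks occupy disjoint intervals for all $\omega$ and $T$. Call the resulting distribution $P_{\omega,T}$. Unless stated otherwise, $X$ is uniform.

**Lemma 14.** *Under $P_{\omega,T}$, the function $m$ does not depend on $T$. For almost every $(x,x')$,*
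$$\operatorname{sgn}m(x,x')=\operatorname{sgn}\big(s_\omega(x)-s_\omega(x')\big),\qquad|m(x,x')|\ge\gamma/144,$$
*and $|m(x,x')|\ge1/72$ if $I(x)$ and $I(x')$ are disjoint.*

*Proof.* Put
$$\sigma_{\zeta\zeta'}=\operatorname{sgn}\big(a_\zeta(x)-a_{\zeta'}(x')\big).$$
For almost every pair, all four values belong to $\{-1,1\}$. Expand them as
$$\sigma_{\zeta\zeta'}=c_0+c_1\zeta+c_2\zeta'+c_3\zeta\zeta'.$$
Since $\sigma_{-+}\le\sigma_{++}\le\sigma_{+-}$, the array cannot equal $\pm\zeta\zeta'$. Hence $|c_3|\le1/2$.

Abbreviate $\omega=\omega(x)$ and $\omega'=\omega(x')$, and similarly $\chi_j$ and $\chi_j'$. Comparisons between different blocks cancel, because the block probabilities are the same for both objects. Comparisons within blocks give
$$\frac m{\lambda^2}=\sum_{j=1}^8\big(c_0+\gamma\chi_jc_1\omega+\gamma\chi_j'c_2\omega'+\gamma^2\chi_j\chi_j'c_3\omega\omega'\big)-\sigma_{--}-\sigma_{++}-(4-8\gamma)c_0.$$
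As $4c_0$ is the sum of the four signs, this becomes
$$\frac m{\lambda^2}=\sigma_{-+}+\sigma_{+-}+\gamma\sum_{j=1}^8t_j,\tag{10}$$
where
$$t_j=c_0+\chi_jc_1\omega+\chi_j'c_2\omega'+\gamma\chi_j\chi_j'c_3\omega\omega'.$$

If the intervals are disjoint, all four signs have a common value $\sigma$. Then (10) equals $(2+8\gamma)\sigma$.

If the intervals overlap, then $\sigma_{-+}+\sigma_{+-}=0$. For at least six indices we have $\chi_j=\chi_j'=1$, and for these
$$t_j=\sigma_{\omega\omega'}-(1-\gamma)c_3\omega\omega',\qquad\text{so that}\qquad\sigma_{\omega\omega'}t_j\ge\tfrac12.$$
For each remaining index, $t_j$ is an average of some of the four signs, so $|t_j|\le1$. Therefore
$$\sigma_{\omega\omega'}\sum_jt_j\ge3-2=1.$$
Since $\sigma_{\omega\omega'}=\operatorname{sgn}(s_\omega(x)-s_\omega(x'))$ and $\lambda^2\ge1/144$, the lemma follows. □

Now take the shifts independent and uniform on $[0,\Lambda]$. Let $\mathbb Q_\omega$ be the law of the observed data after averaging over $T$.

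**Lemma 15.** *In both observation models, if $\omega$ and $\bar\omega$ differ on one cube, then*
$$\operatorname{TV}(\mathbb Q_\omega,\mathbb Q_{\bar\omega})\le\tfrac18+C\sqrt{\gamma^2h^d\min\{n,N\varepsilon\}}.$$

*Proof.* Call an object *exposed* if it has a neighbor in $\mathcal G$ whose first coordinate is within $26\varepsilon$ of its own. Given $X_i$, the probability that object $i$ is exposed is at most $\min\{1,104N\varepsilon/n\}$.

Modify the experiment as follows. For each unexposed object with $B_i\le8$ and $\chi_{B_i}(X_i)=1$, reset its sign $\zeta_i$ to $-1$.

In the comparison model, this changes no observation. Indeed, the interval of an unexposed object is disjoint from those of all its neighbors.

In the label model, the graph is complete. The interval of a modified object lies in one window, and no other object's interval meets this window. The corresponding shift therefore affects only the label of the modified object. Conditionally on all features, blocks and signs, the reset translates an independent uniform variable, on an interval of length $\Lambda$, by at most $2\varepsilon$. The total change in the law of the data is at most $2n\varepsilon/\Lambda\le1/16$ in total variation.

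In the modified experiment, condition on the features, blocks, graph and shifts. Their joint law does not depend on $\omega$. The signs are now independent, and their laws differ under $\omega$ and $\bar\omega$ only for exposed objects in the distinguished cube. Each of these contributes at most
$$\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$$
to the Kullback–Leibler divergence. By data processing, the divergence between the two modified laws is at most $C\gamma^2h^d\min\{n,N\varepsilon\}$. Pinsker's inequality and the triangle inequality finish the proof. □

**Proposition 16.** *In both observation models, the minimax risk over $\mathcal P$ is at least $cR(n,N)$. If condition 3(ii) is dropped, it is at least $c\overline R(n,N)$.*

*Proof.* For $0<\tau\le1$, put $\gamma=\tau^{1-\alpha}/2$. Take the largest permitted $h$ with $4\varepsilon\le\tau^\alpha$. Then $\varepsilon\asymp\tau^\alpha$ and $h^d\asymp\tau^{\alpha p}$.

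We first verify Assumption 1. The intervals $I(X)$ and $I(X')$ overlap with probability at most $4\varepsilon\le\tau^\alpha$. For $\alpha<1$, Lemma 14 shows that $\mathbb P(|m|\le\xi)=0$ when $\xi<\gamma/144$. When $\gamma/144\le\xi<1/72$, this probability is at most
$$\tau^\alpha=(2\gamma)^{\alpha/(1-\alpha)}\le(288\xi)^{\alpha/(1-\alpha)}.$$
For larger $\xi$, the required bound is trivial. If $\alpha=1$, then $|m|\ge1/288$. Thus $P_{\omega,T}\in\mathcal P$.

Let $E_Q$ be the set of pairs satisfying
$$x\in x_Q+h[1/3,2/3]^d,\qquad b(x')=0,\qquad|x_1-x_1'|<\varepsilon/2.$$
These sets are disjoint. Since $d\ge2$, at least half of the values of $x_2'$ force $b(x')=0$. Hence $E_Q$ has measure at least $ch^d\varepsilon$. On $E_Q$, the sign of $m$ is $\omega_Q$, whatever the other signs may be.

By (1) and Lemma 14, every rule satisfies
$$L(\hat f)-L^*\ge\frac\gamma{288}\sum_Q\int_{E_Q}\mathbf 1\{\operatorname{sgn}\hat f\ne\omega_Q\}.$$
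Average over $T$ and over uniform $\omega$. In the term for $Q$, pair the vectors that differ only at $Q$. The two probabilities of error add up to at least one minus the total variation distance. By Lemma 15, the average risk is at least $c\gamma\varepsilon\ge c\tau$, provided that
$$\tau^{2-2\alpha+\alpha p}\min\{n,N\tau^\alpha\}$$
is smaller than a suitable constant. This gives the two lower bounds
$$c\,n^{-1/(2-2\alpha+\alpha p)},\qquad c\,N^{-1/(2-\alpha+\alpha p)}.$$
The distributions constructed for $\alpha=1$ satisfy Assumption 1 for every $\alpha$. They give the further bounds $cn^{-1/p}$ and $cN^{-1/(p+1)}$. The maximum of the four bounds is of order $R(n,N)$.

For the second assertion, it remains to prove the lower bound $cn^{-1/\theta(1)}=cn^{-1/(2-\alpha)}$. Take $h=1$, fix $T$, and keep $\gamma=\tau^{1-\alpha}/2$. Give $X$ the density $\tau^\alpha$ on $[1/4,3/4]^d$ and a constant density, lying in $[1,2]$, elsewhere.

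Apart from a null set, an overlap requires one of the two objects to lie in the inner cube. Its probability is at most $\tau^\alpha$, so Assumption 1 holds as before. The single set $E_Q$ has probability at least $c\tau^\alpha$. Only objects in the inner cube have a label distribution depending on $\omega$. Hence the divergence between the two samples is at most
$$4n\gamma^2\tau^\alpha=n\tau^{2-\alpha}.$$
Taking $\tau=cn^{-1/(2-\alpha)}$ and repeating the two-point argument completes the proof. □

## 6. Proofs of Theorems 6–8

We first prove the upper bounds outside the critical cases. For $p>1$ we have $R=\overline R$, so the upper bound of Theorem 6 follows from Theorem 7. Two settings remain.

- **(G)** The setting of Theorem 7, with $\tau=\overline R(n,N)$.
- **(S)** The setting of Theorem 6 with $p<1$ and $\tau=R(n,N)$. Here we apply Proposition 11 to $\widetilde{\mathcal F}$, with admissibility constant $M^2K$.

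Put $\delta=\tau^\alpha$ and $\delta_k=2^k\delta$, where $k$ runs from $0$ to the first index with $\delta_k\ge1$. In both settings,
$$n^{-2}\le\tau\le\delta\le1,\qquad n^{-1}\le\tau^{\theta(p)},\qquad N^{-1}\le\tau^{\theta(p+1)}.\tag{11}$$

*Step 1: the factor $\ell(u)$.* We claim that
$$\ell(u)/n^2\le C\tau^{\theta(p+1)}\tag{12}$$
for all $u$ in (G), and for $u\le\delta$ in (S).

In (G), we have $2\theta(\max\{p,1\})>\theta(p+1)$. Thus $\tau^{\theta(p+1)}\ge cn^{-2}\log n$, which proves (12) because $\ell\le1+\log n$.

In (S),
$$2\theta(p)-\theta(p+1)=2-\alpha(3-p).$$
If this number is positive, the same argument applies. Suppose it is negative. Then $2\alpha/\theta(p+1)>1$. If $\tau^{\theta(p+1)}\ge n^{-2}\log n$, we are done. Otherwise $\delta\le Cn^{-1-a}$ for some fixed $a>0$. Then $\ell(\delta)\le C$ by (2), and (12) follows from $n^{-2}\le N^{-1}$.

Combining (11) and (12), we obtain, for $u\le\delta$,
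$$u^{-p}\kappa(u)\le C\sum_{q\in\{p,p+1\}}u^{1-q}\tau^{\theta(q)}.\tag{13}$$
In particular, since $\theta(q)\ge2-2\alpha+\alpha q$,
$$\delta^{-p}\kappa(\delta)\le C\tau^{2-\alpha}.\tag{14}$$

We now apply Proposition 11 at radius $\delta_k$. In (G), take $U=2M$ and $H_j=Cu_j^{-p}$. In (S), take $U$ and $H_j=H_{\delta_k}(u_j)$ from Proposition 13. Let $J$ be the first index with $u_J\le\tau$.

*Step 2: scales below $\delta$.* Here $\tau/2\le u_j<\delta$ and $H_j\le Cu_j^{-p}$. Since $\theta(q)\ge q$, inequality (13) gives $u_j^{-p}\kappa(u_j)\le Cu_j$. The contribution of these scales to the sum in (7) is therefore at most
$$C\sum_{q\in\{p,p+1\}}\ \sum_{\tau/2\le u_j<\delta}u_j^{1-q/2}\tau^{\theta(q)/2}.\tag{15}$$
If $q<2$, the inner sum is at most $C\delta^{1-q/2}\tau^{\theta(q)/2}=C\tau$. If $q>2$, it is at most $C\tau^{1-q/2}\tau^{q/2}=C\tau$. Thus (15) is at most $C\tau$.

*Step 3: scales at least $\delta$.* Put
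$$A_k=\sum_{u_j\ge\delta}\sqrt{H_j\kappa(u_j)}.$$
These scales contribute at most $\sqrt{\delta_k}A_k+A_k^2$ to the sum in (7). We show that, for some fixed $c_1>0$,
$$A_k\le C\tau^{1-\alpha/2}\,2^{k(1/2-c_1)}.\tag{16}$$

In (G), inequalities (11) and (12) give
$$A_k\le C\sum_{u_j\ge\delta}\Big(u_j^{(1-p)/2}n^{-1/2}+u_j^{-p/2}\tau^{\theta(p+1)/2}\Big).$$
The second terms sum to at most $C\tau^{1-\alpha/2}$. If $p>1$, the first terms sum to at most
$$C\delta^{(1-p)/2}\tau^{\theta(p)/2}\le C\tau^{1-\alpha/2}.$$
If $p<1$, they sum to at most $Cn^{-1/2}\le C\tau^{1-\alpha/2}$, by the definition of $\overline R$. Hence (16) holds with $c_1=1/2$.

In (S), use $\kappa(u)\le u\kappa(\delta)/\delta$ for $u\ge\delta$. By (8), the numbers $\sqrt{u_jH_j}$ are bounded by $Cu_j^{(1-p)/2}$ when $u_j\le\delta_k$, and by $C\delta_k^{1/2-p/4}u_j^{-p/4}$ when $u_j\ge\delta_k$. Both series are geometric, so
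$$\sum_j\sqrt{u_jH_j}\le C\delta_k^{(1-p)/2}.$$
Together with (14), this gives
$$A_k\le C\sqrt{\delta^{-p}\kappa(\delta)}\;2^{k(1-p)/2}\le C\tau^{1-\alpha/2}\,2^{k(1-p)/2}.$$
Hence (16) holds with $c_1=p/2$.

*Step 4: conclusion.* By Steps 2 and 3, the bracket in (7) is at most $C\tau2^{k(1-c_1)}$. Use the confidence parameter $t+k$ at radius $\delta_k$, and take a union bound over $k$. With confidence at least $1-Ce^{-t}$, every admissible rule then satisfies
$$|\nu(f)|\le Ct\,\tau\big(1+\operatorname{dis}(f)/\delta\big)^{1-c_1/2}.\tag{17}$$
In (S), the bound transfers from $f_{\tilde s}$ to $f_s$, because these rules have the same signs.

Assumption 1 implies the usual inequality [6]
$$\operatorname{dis}(f)\le C\big(L(f)-L^*\big)^\alpha.\tag{18}$$
This is immediate for $\alpha\in\{0,1\}$. Otherwise, take $\xi=M^{-1}(\operatorname{dis}(f)/2)^{(1-\alpha)/\alpha}$. At least half of the mass of the disagreement set has $|m|>\xi$. So (1) gives $L(f)-L^*\ge\xi\operatorname{dis}(f)/2$, which proves (18).

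Almost surely, $f_0(X_i,X_j)\neq0$ for all $i\neq j$. On the event of Lemma 10, the dense sequence thus contains an admissible rule with the same empirical error as $f_0$. Consequently,
$$L(f_{\mathbf z})-L^*\le|\nu(f_{\mathbf z})|.$$
Put $y=(L(f_{\mathbf z})-L^*)/\tau$. By (17) and (18),
$$y\le Ct(1+y)^{1-c_1/2},$$
and therefore $y\le Ct^{2/c_1}$. This proves the confidence bounds in Theorems 6 and 7. Integrating the tail and using $n^{-2}\le\tau$ gives
$$\mathbb E\big(L(f_{\mathbf z})-L^*\big)\le C\tau.$$

In the critical cases, only two things change. Inequality (12) may lose a factor $\log n$, and a geometric sum may be replaced by $O(\log n)$ terms of equal size. We use setting (G) when $p\in\{1,2\}$. Then (17) holds with $t(\log n)^C$ in place of the factor $t$, which gives the stated logarithmic factors.

The upper bound in Theorem 8 is Theorem 7 applied to the scores satisfying 2(i). All the lower bounds are given by Proposition 16. □
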